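# How Far Does Trained Collective Learning Reach? Sharp Sample Thresholds at Low Label Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective learning (CL-GNN) feeds $K$ samples of a network's predicted labels back into the network. This extends the radius of a $d$-layer GNN from $d$ to $2d$ hops, and $T$ iterations make $Td$ hops reachable in principle. We show that training prevents this when labels are scarce. Consider bounded-degree graphs, fixed $d$, a label rate $\alpha\to0$, and label marginals that are bounded away from zero and determined by $d$-hop egonets. Let each iteration minimize the expected $K$-sample loss over all egonet functions. If $K=o(\alpha^{-2/3})$, observed labels more than $2d$ hops away have vanishing influence on a prediction, uniformly in the number of iterations. More generally, passing $(j+1)d$ hops requires $K=\Omega(\alpha^{-2j/(2j+1)})$.

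All these exponents are attained on regular high-girth graphs with symmetric, fully supported binary labels whose correlations are positive and decrease with distance. On the same instances, for fixed $T$, a nonlinear readout after the average reaches all $Td$ hops with $O(\log(1/\alpha))$ samples, and deterministic feedback does so without sampling.

## 1 Introduction

Message-passing Graph Neural Networks (WL-GNNs) are limited by the Weisfeiler-Lehman test [12, 16] and by their depth: $d$ layers see only $d$ hops. The collective learning framework of Hang, Neville and Ribeiro [6] addresses both limits. It samples labels from the current predictions, runs a GNN on each of $K$ samples, averages the embeddings, and retrains. Their Proposition 1 concerns the resulting extension of the radius from $d$ to $2d$. Their Proposition 2 observes that training with $K$ samples optimizes an upper bound on the intended loss.

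The radius matters most when few labels are observed, since the nearest label is then usually far away. It also looks easy to improve. Each iteration adds $d$ hops to the receptive field, so one expects $2d$ to become $Td$.

In this work we determine when that improvement survives training. The answer comes from the interaction of the two propositions: the surrogate loss penalizes exactly the weights that would carry information beyond $2d$ hops.

**Contributions.** Throughout, degrees are bounded, $d$ is fixed, the label rate $\alpha$ is small, and losses are population losses.

- Suppose label marginals are determined by egonets and bounded away from zero, and each iteration is trained to optimality over all egonet functions. Then labels beyond $(j+1)d$ hops have influence $O(\sqrt K(K\alpha)^j)$ at every iteration (Theorem 1). In particular, $2d$ cannot be improved with $o(\alpha^{-2/3})$ samples.
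- On regular high-girth graphs with positively correlated binary labels (Assumption 2), the trained model attains every resulting threshold. Its radius rises by $d$ at each of $K=\alpha^{-2/3},\alpha^{-4/5},\alpha^{-6/7},\dots$ (Theorem 2).
- On large vertex-transitive Ramanujan graphs of degree at least $1000$ with one common label, a constant advantage over guessing appears at $K=\Theta(1/\alpha)$. This holds for every architecture trained to match a linear aggregator (Theorem 3).
- Under Assumption 2 and for fixed $T$, a nonlinear readout replaces these thresholds by a single one at $K=\Theta(\log(1/\alpha))$. Deterministic feedback also reaches $Td$ hops (Theorem 4).

## 2 Problem formulation

Let $G$ be a finite attributed graph on $V$. Write $B(v)$ for the nodes within distance $d\ge1$ of $v$, and let $N\ge2$ bound all $|B(v)|$. A ball of radius $jd$ then has at most $N^j$ nodes. The *egonet* of $v$ is the rooted attributed graph induced on $B(v)$. Its isomorphism class is the *type* of $v$. Logarithms are natural.

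The labels $Y\in\{1,\dots,C\}^V$ are random, with an arbitrary joint law, and $\pi_v$ is the law of $Y_v$. The model is shown the labels of a random set $L\subseteq V$, independent of $Y$, with
$$\Pr(u\in L)\le\alpha\qquad\text{for all }u,$$
where $\alpha>0$. In the terms of [6], $L$ is the set of labeled nodes that the mask leaves visible. Its members may be dependent, so $L$ may be connected. Let $E_v$ be the event $B(v)\cap L=\emptyset$.

**Assumption 1 (Local marginals).** The marginal $\pi_v$ depends only on the type of $v$, and all its entries are at least $p>0$.

Thus attributes may be informative, but any useful information from outside the egonet comes from shown labels. Every label law with uniform marginals qualifies. We test the following natural strengthening of the $2d$ result.

**Hypothesis 1.** *With a fixed number of samples and enough iterations, trained collective learning uses shown labels at any prescribed distance, however small the label rate.*

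This hypothesis is false, and the reason is simple to describe. On $E_v$, putting weight $\theta$ on a sampled label gains $O(\alpha\theta)$, because a shown label is rarely close enough to inform the sample. It costs about $\theta^2/K$, because the sampling noise is always present. Training therefore selects $\theta\approx K\alpha$, and each further $d$ hops multiply the signal by this factor.

## 3 Framework: trained *collective learning*

**(Background) Egonet functions.** A *marked egonet* has a mark at each node: a shown label, a sampled label, or a blank. A $d$-layer WL-GNN followed by a linear layer is an isomorphism-invariant map $F$ from marked egonets to $\mathbb R^C$. (Degree normalization is covered by treating degrees as attributes.) If the girth exceeds $2d+1$, egonets are trees, and an optimal WL-GNN realizes every such map on a finite set of inputs [12, 16]. We let $F$ distinguish shown from sampled labels, as in the appendix of [6].

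Iteration $t=1,2,\dots$ has three steps.

**Step 1. Sampling.** Form $K$ markings $S^{t,1},\dots,S^{t,K}$. Each $u\in L$ has its shown label in all of them. Other nodes are blank if $t=1$. If $t\ge2$, their marks are drawn from the previous predictions $P_u^{t-1}$, independently over nodes and samples.

**Step 2. Averaging.** The linear classifier commutes with the average of embeddings, so
$$P_v^t=\operatorname{softmax}\Big(\frac1K\sum_{k=1}^K F_t(v,S^{t,k})\Big).\tag{1}$$
The predicted class is a most probable class under $P_v^t$.

**Step 3. Optimization.** With $F_1,\dots,F_{t-1}$ frozen, $F_t$ is trained on
$$R_t=\frac1{|V|}\sum_v\mathbb E\big[-\mathbf 1\{v\notin L\}\log P_v^t(Y_v)\big].\tag{2}$$
This is the population form of the $K$-sample surrogate in [6, Proposition 2].

**Trained models.** A model is *greedily optimal* if each $F_t$ minimizes (2) over all invariant maps. The lower bound needs less. Call a model *$\delta$-safe*, for $\delta\ge0$, if for every $t$ and every type $b$, with node set $V_b$,
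$$\frac1{|V_b|}\sum_{v\in V_b}\mathbb E\Big[\mathbf 1_{E_v}\log\frac{\pi_v(Y_v)}{P_v^t(Y_v)}\Big]\le\delta.\tag{3}$$
In words, on egonets without a shown label, the model loses at most $\delta$ against ignoring the samples.

**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) A greedily optimal model is $0$-safe.*

*(b) If all nodes have one type, any model whose losses $R_t$ never exceed the loss of predicting $\pi_v$ is $\delta$-safe with $\delta=N\alpha\log(1/p)$.*

## 4 Analysis of the trained radius

*Does iterating a trained CL-GNN enlarge its radius?* Beyond $2d$ hops, it does so only if $K$ grows polynomially in $1/\alpha$. Proofs are in the Supplementary Material.

### 4.1 A limit that holds at every iteration

**Theorem 1 (Radius bound).** *There is a constant $\Lambda=\Lambda(N,p)$ with the following property. Suppose Assumption 1 holds, the model is $\delta$-safe, and*
$$\rho:=\Lambda\big(K\alpha+\sqrt{K\delta}\big)\le1 .$$
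*Then for every iteration $t$ and every node $v$:*

*(i) Run the model with any fixed shown set $L_0$ and any labels on it. If $\operatorname{dist}(v,L_0)>(j+1)d$ for an integer $j\ge0$, then the law of $P_v^t$ is within total variation distance $\Lambda\sqrt K\rho^j$ of its law when no label is shown.*

*(ii) With the random set $L$, the prediction at $v$ is correct with probability at most $\max_y\pi_v(y)+\Lambda\alpha\sqrt K$.*

Taking $\delta=0$ gives the following.

**Corollary 1.** *Fix $N$, $p$ and $j\ge1$, and suppose Assumption 1 holds. If $K=o(\alpha^{-2j/(2j+1)})$ as $\alpha\to0$, then for greedily optimal models the distance in Theorem 1(i) tends to zero, uniformly over graphs, label laws and iterations.*

The case $j=1$ refutes Hypothesis 1. With $o(\alpha^{-2/3})$ samples, a node more than $2d$ hops from all shown labels asymptotically behaves as if none had been shown.

### 4.2 Every threshold is attained

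We now fix $d$, $\Delta\ge2$ and $T\ge2$, and consider a family of instances with $\alpha\to0$.

**Assumption 2 (Regular instances).** The graph is $\Delta$-regular, has no attributes, and has girth greater than $2Td+1$. Nodes are shown independently with probability $\alpha$. The law of $Y\in\{\pm1\}^V$ has full support and is invariant under $Y\mapsto-Y$. For $1\le r\le Td$, uniformly over pairs at distance $r$,
$$\mathbb E[Y_uY_w]\to\lambda_r,\qquad\text{where }1>\lambda_1>\dots>\lambda_{Td}>0 .$$

A ferromagnetic Ising model on cycles of growing length is an example.

**Theorem 2 (Tightness).** *Suppose Assumption 2 holds and the model is greedily optimal. Let $0\le j\le T-2$, and suppose $K\alpha\to0$ and $\sqrt K(K\alpha)^j\to\infty$. For $1\le r\le(j+2)d$, conditionally on $\operatorname{dist}(v,L)=r$, the prediction at $v$ in iteration $T$ equals the nearest shown label with probability tending to one.*

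Together with Corollary 1, this determines the radius.

**Corollary 2 (The staircase).** *Suppose Assumption 2 holds, the model is greedily optimal, $0\le j\le T-2$, and*
$$K=\alpha^{-\kappa+o(1)},\qquad\frac{2j}{2j+1}<\kappa<\frac{2j+2}{2j+3}.$$
*The accuracy in iteration $T$, conditionally on $\operatorname{dist}(v,L)=r$, tends to $(1+\lambda_r)/2$ for $1\le r\le(j+2)d$. It tends to $1/2$ for every larger $r$ that occurs.*

| Sample exponent $\kappa$ | $(0,\frac23)$ | $(\frac23,\frac45)$ | $(\frac45,\frac67)$ | $(\frac67,\frac89)$ |
|---|---|---|---|---|
| Trained radius | $2d$ | $3d$ | $4d$ | $5d$ |

The exponents do not depend on the degree, the depth, or the strength of the correlations.

The architecture alone does not impose this limit. Let the logit be the mean of the signed marks in the egonet, and show a single label $+1$. As $K\to\infty$, the outputs converge in probability to those of a deterministic recursion, which favors $+1$ up to distance $Td$. Hand-set weights therefore reach $Td$ hops, at any fixed confidence, with $K$ independent of $\alpha$.

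### 4.3 How many samples give a constant boost

The thresholds accumulate at $K=1/\alpha$. At that scale the overall accuracy can change.

Fix $d$ and $\Delta\ge1000$. Let $G$ be a vertex-transitive $\Delta$-regular graph on $n$ nodes, without attributes, whose adjacency eigenvalues other than the largest have absolute value at most $2\sqrt\Delta$. Arbitrarily large examples exist for $\Delta=1010$ [11]. Give all nodes the same uniform label $\sigma\in\{\pm1\}$, and show nodes independently with probability $\alpha\le1/\Delta$.

Let $\bar s_u$ be the mean of the $K$ marks of $u$, counting blanks as zero. A *linear rule* gives class $y$ the logit $y(\theta_0+\theta\sum_{u\sim v}\bar s_u)$, where $|\theta|\le1$ and $|\theta_0|\le\Delta$.

**Theorem 3 (Threshold for a constant boost).** *On this instance, consider any model of the form (1) whose loss at each iteration is no larger than that of any linear rule applied to the same marks. With constants depending only on $\Delta$ and $d$:*

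*(i) There is $c>0$ such that, if $K\le c/\alpha$, the accuracy on unshown nodes is at most $1/2+O(\sqrt\alpha)$ at every iteration.*

*(ii) If $K\ge1/\alpha$, $T=\lceil\log(1/\alpha)\rceil+1$ and $n\ge\Delta N^{2T}/\alpha$, that accuracy is at least $2/3$ at iteration $T$.*

Part (i) holds even though copying any one shown label solves the task.

### 4.4 Removing the staircase

A *nonlinear readout* applies an arbitrary function to the averaged embedding. With one-hot embeddings, the logit can then be any function of the histogram of the $K$ marked egonets. *Deterministic feedback* uses $P_u^{t-1}$ itself as the mark of an unshown node. For each variant, greedy optimality means minimizing (2) over its whole function class.

**Theorem 4 (Other readouts).** *Consider greedily optimal models.*

*(i) Under Assumption 1 there is $c=c(N,p)>0$ such that the following holds for all sufficiently small $\alpha$. With a nonlinear readout and $K\le c\log(1/\alpha)$, the distance in Theorem 1(i) is at most $\alpha^{1/3}$ whenever $\operatorname{dist}(v,L_0)>2d$, at every iteration.*

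*(ii) Under Assumption 2 there is $c'=c'(\Delta,d,T,\lambda)$ such that, with a nonlinear readout and $K\ge c'\log(1/\alpha)$, the conclusion of Theorem 2 holds for all $1\le r\le Td$. It also holds for all these $r$ with deterministic feedback.*

Sampling is more expressive than deterministic feedback [6, Corollary 1]. Corollary 2 and Theorem 4 show that the comparison can reverse after training.

## 5 Related work

**On sampling and expressiveness.** The closest work is [6], which supplies the model and the $2d$ radius. Its expressiveness results concern the existence of parameters that separate nodes. We study the parameters that its objective selects, so our results do not contradict them. Random node features give universality at fixed graph size [1]. Nerem et al. [13] prove that, with a fixed palette, separating certain graphs takes exponentially many independent trials. That obstruction holds for all parameters. Ours arises on instances where suitable parameters need only a constant number of samples.

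**On noise as regularization.** The idea that input noise acts as a quadratic penalty is classical; see Bishop [4] and Wager et al. [14]. Wang et al. [15] derive such a penalty for random label masks in linear graph models with squared loss. Our proofs use this idea together with a contraction in the style of Dobrushin [5]. The additional step is to close a loop between them: small weights force decay of influence, which forces small weights at the next iteration. Bianchi [3] distinguishes architectural reach from the range that a GNN realizes. We are not aware of earlier sample thresholds for the trained radius of collective learning.

**On passing predictions through networks.** Jain et al. [7] show that noisy or bounded-memory messages cannot reach the reconstruction threshold on trees. Their obstruction occurs near criticality, whereas Theorem 1 also applies to perfectly correlated labels. Kearns et al. [8] and Bateni et al. [2] study sequentially trained agents that pass on real-valued predictions. The proof of Theorem 3(ii) follows the second-moment amplification idea associated with Kesten and Stigum [9]. Iterative classification itself is much older; see, for example, [10].

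## 6 Conclusion

We asked how far the $2d$ radius of collective learning can be improved by iterating. For greedily optimal models with local marginals and a vanishing label rate, it cannot be improved with $o(\alpha^{-2/3})$ samples. On the regular instances, each further $d$ hops has its own sharp exponent. A nonlinearity after the average removes the polynomial cost on those instances.

## 7 Limitations

The constant $\Lambda$ is exponential in $N$. The results are therefore asymptotic and make no numerical claim about the experiments in [6]. They do not cover attributes that remain informative beyond the egonet, or training that violates (3). A WL-GNN that confuses different egonet types is covered by Theorem 1 only if it is $\delta$-safe. We do not determine the limiting accuracy when $K$ is within a constant factor of a threshold.

# Supplementary Material

## A Proofs of Lemma 1 and Theorem 1

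**Proof of Lemma 1.** For (a), replace $F_t$ by $\log\pi_v$ on egonets of type $b$ that contain no shown label. The new map is invariant by Assumption 1. Only the terms of (2) with $v\in V_b$, on the event $E_v$, change. Optimality gives (3) with $\delta=0$.

For (b), the average of $\mathbb E[\mathbf 1\{v\notin L\}\log(\pi_v(Y_v)/P_v^t(Y_v))]$ is at most zero. The integrand is at least $\log p$, and $\Pr(E_v^c)\le N\alpha$. Removing the contribution of $E_v^c$ gives (3). ∎

**Proof of Theorem 1.** Set
$$\gamma=\frac p{12}\Big(\frac p2\Big)^N,\qquad\Lambda=\frac{18N^4}\gamma,\qquad a=\frac{9N^2}\gamma\big(K\alpha+\sqrt{K\delta}\big)=\frac\rho{2N^2}.$$
Then $N^2\alpha\le N^2a\le1/2$ and $a\le1/8$.

For a marking $s$ of $B(v)$ without shown labels, let $g_v^t(s)$ be $F_t(v,s)-\log\pi_v$, shifted by a multiple of the all-ones vector so that $\langle\pi_v,g_v^t(s)\rangle=0$. On $E_v$,
$$P_v^t=\operatorname{softmax}(\log\pi_v+U),\qquad U=\frac1K\sum_kg_v^t(S^{t,k}).$$
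Let $\|g_v^t\|$ be the largest absolute entry over these markings. For $t=1$ only the blank marking is considered, and for $t\ge2$ only markings by sampled labels. We prove by induction on $t$ that
$$\|g_v^t\|\le a\qquad\text{for all }v.\tag{4}$$
Whenever (4) holds, all entries of $P_v^t$ are at least $pe^{-2a}\ge p/2$ on $E_v$.

*Small weights force decay of influence.* Fix $(L,Y)$. Couple the run with a reference run in which no label is shown, and write $Q_u^t$ for the reference predictions. Given both pasts, draw the two marks of each $u\notin L$ from an optimal coupling of $P_u^{t-1}$ and $Q_u^{t-1}$. For $u\in L$, draw the reference mark from $Q_u^{t-1}$. Make all these draws independently over nodes and samples. The law of the reference run does not depend on $(L,Y)$, so that run is independent of $(L,Y)$.

Put $D_u^t=1$ for $u\in L$. For $u\notin L$, put $D_u^0=0$ and
$$D_u^t=\mathbb E\big[\operatorname{TV}(P_u^t,Q_u^t)\mid L,Y\big].$$
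In each sample of iteration $t$, the two marks of $u$ differ with probability $D_u^{t-1}$.

The derivative of softmax in a direction $z$ has $\ell_1$ norm $\sum_yP(y)|z_y-\langle P,z\rangle|\le\|z\|_\infty$. Hence changing the logits by $z$ changes the prediction by at most $\|z\|_\infty/2$ in total variation.

Suppose (4) holds through iteration $t$. On $E_u$, each sample whose two markings differ on $B(u)$ changes $U$ by at most $2a/K$. Therefore
$$D_u^t\le a\sum_{w\in B(u)}D_w^{t-1}\qquad\text{on }E_u.$$
Induction on the iteration, with the trivial bound $D\le1$ for $j=0$, gives
$$D_u^t\le(aN)^j\qquad\text{if }\operatorname{dist}(u,L)>jd.\tag{5}$$
Since $\Pr(\operatorname{dist}(u,L)\le(j+1)d)\le\alpha N^{j+1}$, averaging over $(L,Y)$ gives
$$\mathbb ED_u^t\le\sum_{j\ge0}\alpha N^{j+1}(aN)^j\le2N\alpha.\tag{6}$$
Both bounds also hold for $t=0$.

*Decay of influence forces small weights.* Assume (4) before iteration $t$, and suppose it fails at iteration $t$ for a type $b$. The norm $\|g_v^t\|$ is the same for all $v\in V_b$.

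Put $\Psi(U)=\log\sum_y\pi_v(y)e^{U_y}$. The left side of (3) is $\Phi(1)$, where
$$\Phi(\theta)=\frac1{|V_b|}\sum_{v\in V_b}\mathbb E\big[\mathbf 1_{E_v}\big(\Psi(\theta U)-\theta U_{Y_v}\big)\big].$$
The function $\Phi$ is convex and $\Phi(0)=0$, so $\Phi\le\delta$ on $[0,1]$. We may therefore rescale $g=g_v^t$ so that $\|g\|=a$, and still have $\Phi(1)\le\delta$. Rescaling does not affect the marks of iteration $t$.

Let $U'$ be the average of $g$ over the reference marks. The variables $U'$, $Y$ and $L$ are independent, and $\langle\pi_v,U'\rangle=0$. Thus $\mathbb E[\mathbf 1_{E_v}U'_{Y_v}]=0$, and (6) gives
$$\mathbb E[\mathbf 1_{E_v}U_{Y_v}]\le2a\sum_{u\in B(v)}\mathbb ED_u^{t-1}\le4N^2\alpha a.\tag{7}$$

Choose a marking $s^*$ and a class $y^*$ with $|g(s^*)_{y^*}|=a$. We have $e^x\ge1+x+x^2/3$ on $[-1,1]$ and $\log(1+x)\ge x/2$ on $[0,1]$. Since $\langle\pi_v,U\rangle=0$, it follows that $\Psi(U)\ge pU_{y^*}^2/6$.

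With probability at least $1-N^2\alpha\ge1/2$, we have $\operatorname{dist}(v,L)>2d$. Then $E_u$ holds for all $u\in B(v)$. Given such a past, the $K$ markings of $B(v)$ are i.i.d., and each equals $s^*$ with probability at least $(p/2)^N$. The mean of $K$ i.i.d. copies of a variable $X$ has second moment at least $\mathbb EX^2/K$. Hence
$$\mathbb E[\mathbf 1_{E_v}\Psi(U)]\ge\gamma a^2/K.\tag{8}$$

Our choice of $a$ gives both $\gamma a^2/(2K)>4N^2\alpha a$ and $\gamma a^2/(2K)\ge\delta$. So (7) and (8) imply $\Phi(1)>\delta$. This contradiction proves (4), and with it (5) and (6), for all $t$.

*From probabilities to predictions.* Fix $(L,Y)$ such that $E_v$ holds. Then $P_v^t$ and $Q_v^t$ are the same function of their respective marks on $B(v)$. They coincide if $t=1$.

For $t\ge2$, both sets of marks have product laws given the pasts. The entries of $Q_u^{t-1}$ are at least $p/2$, so bounding KL divergence by $\chi^2$ divergence gives
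$$\operatorname{KL}(P_u^{t-1}\,\|\,Q_u^{t-1})\le\frac8p\operatorname{TV}(P_u^{t-1},Q_u^{t-1})^2 .$$
Add over nodes and samples, apply Pinsker's inequality, and average over the pasts. The laws of $P_v^t$ and $Q_v^t$ are then within total variation distance
$$2\sqrt{K/p}\sum_{u\in B(v)}D_u^{t-1}.\tag{9}$$

Given (4), the bounds (5) and (9) hold for every fixed shown set and all labels on it. In part (i), each $u\in B(v)$ is more than $jd$ hops from $L_0$. So (9) is at most $2N\sqrt{K/p}\,(aN)^j\le\Lambda\sqrt K\rho^j$.

For part (ii), the reference prediction is independent of $Y_v$, so its accuracy is at most $\max_y\pi_v(y)$. By (6) and (9), the actual accuracy exceeds this by at most
$$\Pr(E_v^c)+4N^2\alpha\sqrt{K/p}\le\Lambda\alpha\sqrt K.\qquad∎$$

## B Proof of Theorem 2

Constants in this section may depend on $\Delta$, $d$, $T$ and $\lambda$. Put $\varepsilon=K\alpha$.

*Binary notation.* Normalize the logits to $(h,-h)$. The predicted mean is $m=\tanh h$, and the loss is $\log(2\cosh h)-Y_vh$. Let $x_u^t=m_u^t$ for $u\notin L$, and $x_u^t=Y_u$ for $u\in L$. Thus $x_u^t$ is the conditional mean of the next marks of $u$.

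Write $g^t$ for the scalar logit function on egonets without shown labels. Lemma 1(a) and (4) give
$$\|g^t\|=O(\varepsilon).\tag{10}$$

Every possible marked egonet with an unshown root occurs in all $K$ samples at once with positive probability, jointly with either value of $Y_v$. So (2) is strictly convex and coercive in the finitely many scalar logit values, and it has a unique minimizer. By induction on $t$, the joint law of labels and marks is invariant under a global sign flip, and uniqueness makes the minimizer odd. In particular, $g^t$ is odd and $g^1=0$.

*Locality.* Given $(L,Y)$, the law of the marks that $v$ sees at iteration $t\le T$ depends only on the shown labels within distance $td$. This ball is a regular tree. Let $I_0$ be the event that it contains no shown node, and $I_w$ the event that $w$ is its only shown node. Then $\Pr(I_w)=\alpha(1-O(\alpha))$, and two or more shown nodes occur with probability $O(\alpha^2)$.

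Given $I_0$, the marks are independent of $Y_v$. The same holds given $I_w$ and $Y_w$. For $w\ne v$, sign symmetry gives $\mathbb E[Y_v\mid Y_w]=(\lambda_r+o(1))Y_w$, where $r=\operatorname{dist}(v,w)$.

Let $\operatorname{Ent}(\lambda)$ be the entropy of a sign with mean $\lambda$. By Pinsker's inequality, any prediction $m$ computed from these marks satisfies
$$\mathbb E[\text{loss}\mid I_w]\ge\operatorname{Ent}(\lambda_r)+\tfrac12\mathbb E\big[(m-\lambda_rY_w)^2\mid I_w\big]-o(1).\tag{11}$$

*Predictions within $d$ hops of a shown label.* Fix $1\le r\le d$. Consider the egonets with exactly one shown node, at distance $r$ from the root. On these egonets, predicting $\lambda_r$ times the shown label has conditional loss $\operatorname{Ent}(\lambda_r)+o(1)$. The optimal model does no worse, on average over $v$.

Conditionally on such an egonet, some $I_w$ holds with probability $1-O(\alpha)$. Losses are nonnegative, and by locality the squared error in (11) is the same for all pairs at distance $r$. Therefore
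$$\mathbb E\big[(m_v^t-\lambda_rY_w)^2\mid I_w\big]\to0\qquad(1\le r\le d,\ 1\le t\le T).\tag{12}$$

*Second moments.* Identify a function $\psi$ on $\{\pm1\}^{B(v)}$ with its multilinear extension
$$\psi(x)=\sum_{A\subseteq B(v)}\psi_A\prod_{u\in A}x_u,$$
and put $\langle\psi,\chi\rangle=\sum_A\psi_A\chi_A$. The associated norm is equivalent to the supremum norm $\|\cdot\|$. Let $\bar\psi$ be the average of $\psi$ over the $K$ markings of iteration $t\ge2$. On $E_v$, its conditional mean given the past is $\psi(x^{t-1})$.

Let $q_t=\max_u\mathbb E(x_u^t)^2$. An odd $\psi$ has no constant term, so $\mathbb E\,\psi(x^{t-1})^2=O(\|\psi\|^2q_{t-1})$. By (10),
$$q_1\le N\alpha,\qquad q_t\le N\alpha+O(\varepsilon^2q_{t-1})+O(\varepsilon^2/K).$$
Since $\varepsilon^2/K=\varepsilon\alpha$, we get $q_t=O(\alpha)=o(1/K)$.

For odd $\psi$ and $\chi$, the conditional mean of $\bar\psi\bar\chi$ on $E_v$ is
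$$(1-1/K)\,\psi(x^{t-1})\chi(x^{t-1})+(1/K)\,(\psi\chi)(x^{t-1}),$$
where $(\psi\chi)$ denotes the multilinear extension of the product. The constant coefficient of $(\psi\chi)$ is $\langle\psi,\chi\rangle$. Hence
$$\mathbb E[\mathbf 1_{E_v}\bar\psi\bar\chi]=\frac{\langle\psi,\chi\rangle+o(1)\|\psi\|\|\chi\|}K.\tag{13}$$

*The trained weights.* Let $2\le t\le T$ and $g=g^t$. Let $\psi$ be odd and invariant under the automorphisms of the rooted egonet. Optimality in the direction $\psi$ says that, on average over $v$,
$$\mathbb E[\mathbf 1_{E_v}Y_v\bar\psi]=\mathbb E[\mathbf 1_{E_v}\tanh(\bar g)\bar\psi].\tag{14}$$

We have $|\tanh\bar g-\bar g|=O(\varepsilon^2)|\bar g|$. By (10), (13) and Cauchy–Schwarz, the right side of (14) is $\langle g,\psi\rangle/K+o(\alpha)\|\psi\|$.

On the left side, replace $\bar\psi$ by its conditional mean $\psi(x^{t-1})$. The event $I_0$ contributes zero, and two or more shown nodes contribute $O(\alpha^2)\|\psi\|$. Now condition on $I_w$ with $w\notin B(v)$. For $u\in B(v)\cap B(w)$, (12) gives $x_u^{t-1}-\lambda_{\operatorname{dist}(u,w)}Y_w\to0$ in probability. For the other $u\in B(v)$, (10) gives $x_u^{t-1}\to0$.

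The left side is therefore $\alpha\langle\varphi,\psi\rangle+o(\alpha)\|\psi\|$, where $\varphi_A=0$ for even $|A|$, and for odd $|A|$,
$$\varphi_A=\sum_{w\notin B(v):\ A\subseteq B(w)}\lambda_{\operatorname{dist}(v,w)}\prod_{u\in A}\lambda_{\operatorname{dist}(u,w)}.$$
Thus $\langle g-\varepsilon\varphi,\psi\rangle=o(\varepsilon)\|\psi\|$. The function $\varphi$ is odd and invariant, so we may take $\psi=g-\varepsilon\varphi$. This yields
$$g^t=\varepsilon\,(\varphi+o(1))\qquad(2\le t\le T).\tag{15}$$
All coefficients of $\varphi$ are nonnegative. Moreover, $\varphi_{\{u\}}>0$ when $u$ is at distance $d$ from the root, because $u$ then has a neighbor outside the egonet.

*Propagation.* Given $\operatorname{dist}(v,L)=r\le Td$, there is exactly one shown node within $Td$ hops with probability $1-O(\alpha)$. By locality and symmetry, it suffices to run the trained maps on the infinite $\Delta$-regular tree with a single shown node $w$, labeled $+1$. Say that $u$ has *level* $i$ if $id<\operatorname{dist}(u,w)\le(i+1)d$.

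We claim the following for $0\le i\le j+1$ and $i+1\le t\le T$. For every node $u$ of level at least $i$, the variable $\varepsilon^{-i}m_u^t$ converges in probability to a constant. This constant is positive at level $i$ and zero at higher levels.

For $i=0$, the claim follows from (12) and (10). Suppose it holds for some $i\le j$. Let $t\ge i+2$, and let $u$ have level at least $i+1$. All nodes of $B(u)$ have level at least $i$, and
$$h_u^t=g^t(m^{t-1})+\xi,\qquad\mathbb E\xi^2=O(\varepsilon^2/K)=o(\varepsilon^{2i+2}).$$
The last equality uses $\sqrt K\varepsilon^i\ge\sqrt K\varepsilon^j\to\infty$. By (15),
$$\varepsilon^{-(i+1)}g^t(m^{t-1})=\sum_{|A|\text{ odd}}(\varphi_A+o(1))\,\varepsilon^{i(|A|-1)}\prod_{z\in A}\big(\varepsilon^{-i}m_z^{t-1}\big).$$
Each term converges in probability to a nonnegative constant.

If $u$ has level greater than $i+1$, then $B(u)$ has no node of level $i$, and all these limits vanish. If $u$ has level $i+1$, the node $z$ that lies $d$ steps from $u$ toward $w$ has level $i$. The term $A=\{z\}$ then has a positive limit. Since $h_u^t\to0$, the same limits hold with $m_u^t=\tanh h_u^t$ in place of $h_u^t$. This proves the claim.

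At $t=T\ge j+2$, every node of level at most $j+1$ therefore predicts $+1$ with probability tending to one. These are the nodes at distances $1,\dots,(j+2)d$ from $w$. ∎

## C Proof of Theorem 3

*Few samples.* The zero rule is linear, and all nodes have one type. Lemma 1(b) applies with $p=1/2$ and $\delta=N\alpha\log2$. If $K\alpha\le c$ and $c$ is small enough, then $\rho\le1$. Theorem 1(ii) bounds the accuracy on unshown nodes by
$$\frac{1/2+\Lambda\alpha\sqrt K}{1-\alpha}=\frac12+O(\sqrt\alpha).$$

*Many samples.* Use the binary notation of Appendix B, and let $\mathbb E_v$ include an average over $v$. Define
$$\Gamma_t=(1-\alpha)\log2-R_t=\mathbb E_v\big[\mathbf 1\{v\notin L\}\log(1+\sigma m_v^t)\big],\qquad\mu_t=\mathbb E_v[\sigma x_v^t].$$
Comparison with the zero rule gives $\Gamma_t\ge0$. Since $\log(1+z)\le z-z^2/4$ on $(-1,1]$,
$$\mu_t\ge\Gamma_t,\qquad\mathbb E_v(x_v^t)^2\le4\mu_t.\tag{16}$$
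Comparison with the rule $\theta=1$, $\theta_0=0$ gives
$$\Gamma_1\ge(1-\alpha)\big(1-(1-\alpha)^\Delta\big)\log(1+\tanh1)\ge\Delta\alpha/4\ge250\alpha.$$

Suppose $t<T$ and $\Gamma_t\ge100\alpha$. Write $\mu=\mu_t$, $\bar x=n^{-1}\sum_ux_u^t$ and $\beta=\mathbb E\bar x$. For the marks of iteration $t+1$, put
$$W_v=\sum_{u\sim v}(\bar s_u-\beta).$$
The sign $\sigma$ has mean zero and is independent of $L$, so
$$\mathbb E_v[\mathbf 1\{v\notin L\}\sigma W_v]\ge\Delta\mu-\Delta\alpha\ge0.99\,\Delta\mu.$$

Given $\sigma$, the variables $x_u^t$ and $x_w^t$ are independent when $\operatorname{dist}(u,w)>2td$. Also $\mathbb E[\bar x\mid\sigma]=\beta+\mu\sigma$. Hence
$$\mathbb E(\bar x-\beta)^2\le\mu^2+N^{2t}/n\le\mu^2+\alpha/\Delta.$$
Split $x^t-\beta\mathbf 1$ into its constant component and the orthogonal remainder. The eigenvalue bound, (16), and the conditional independence of the marks give
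$$\mathbb E_vW_v^2\le\Delta^2\,\mathbb E(\bar x-\beta)^2+4\Delta\,\mathbb E_v(x_v^t)^2+\Delta/K\le\Delta^2\mu^2+17\Delta\mu.$$

The rule $h=\theta W_v$ with $\theta=0.99/(\Delta\mu+17)$ is an admissible linear rule. Since $\log(1+\sigma\tanh h)\ge\sigma h-h^2/2$, comparison with it yields
$$\Gamma_{t+1}\ge\frac{0.49\,\Delta\mu}{\Delta\mu+17}\ge\frac{0.49\,\Gamma_t}{\Gamma_t+0.017}.$$
In particular $\Gamma_{t+1}\ge\min(\Gamma_t,0.473)\ge100\alpha$, so the argument can be repeated. Taking reciprocals and summing the geometric series gives
$$\frac1{\Gamma_T}\le\frac1{0.473}+\frac{28^{-(T-1)}}{250\alpha}\le\frac1{0.473}+\frac1{250}<\frac1{0.472}.$$
A wrong prediction has loss at least $\log2$. The error rate on unshown nodes is therefore at most
$$\frac{R_T}{(1-\alpha)\log2}\le1-\frac{0.472}{\log2}<\frac13.\qquad∎$$

## D Proof of Theorem 4

*Part (i).* The replacement argument of Lemma 1(a) shows that the model is $0$-safe. Follow Appendix A, now with $U=g(S^{t,1},\dots,S^{t,K})$, where $\|g\|$ is a supremum over $K$-tuples of markings. Set
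$$\gamma_K=\frac p{12}\Big(\frac p2\Big)^{KN},\qquad a=\frac{5KN^2\alpha}{\gamma_K},\qquad c=\frac1{3N\log(2/p)}.$$
For $K\le c\log(1/\alpha)$ and small $\alpha$, we have $\alpha\le a\le\sqrt\alpha$ and $aKN^2\le1/2$. The three estimates in the induction for (4) change as follows.

1. A union bound over the samples gives $D_u^t\le aK\sum_{w\in B(u)}D_w^{t-1}$ on $E_u$. So (5) holds with $aKN$ in place of $aN$, and (6) is unchanged.
2. The same union bound replaces the right side of (7) by $4KN^2\alpha a$.
3. When $\operatorname{dist}(v,L)>2d$, a tuple attaining $\|g\|=a$ has conditional probability at least $(p/2)^{KN}$. So the right side of (8) becomes $\gamma_Ka^2$.

Since $\gamma_Ka^2>4KN^2\alpha a$, the same contradiction proves (4) for every $t$. If $\operatorname{dist}(v,L_0)>2d$, the coupled marks on $B(v)$ differ in some sample with probability at most $KN\cdot aKN$. This is at most $\alpha^{1/3}$ for small $\alpha$.

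*Part (ii).* Use the binary notation and the locality facts of Appendix B, which hold for both variants. Put $\lambda_0=1$. For $0\le t\le T$, define $z_v^t=\lambda_{\operatorname{dist}(v,w)}Y_w$ if $w$ is the only shown node within $td$ hops of $v$, and $z_v^t=0$ otherwise. With $x_v^0=Y_v\mathbf 1\{v\in L\}$, we prove by induction that
$$\mathbb E_v(x_v^t-z_v^t)^2=o(\alpha).\tag{17}$$
For $t=0$ the two variables coincide.

Let $t\ge1$. On $I_0$ we have $\sum_{u\in B(v)}z_u^{t-1}=0$. On $I_w$, with $r=\operatorname{dist}(v,w)\in(d,td]$, this sum equals $\tau_rY_w$, where
$$\tau_r=\sum_{u\in B(v)}\lambda_{\operatorname{dist}(u,w)}\mathbf 1\{\operatorname{dist}(u,w)\le(t-1)d\}.$$
Moving $w$ one step away from $v$ increases every distance in the sum by one, and the term of the node nearest to $w$ is positive. Hence $\tau_{d+1}>\dots>\tau_{td}>0$.

Consider the following rule for the predicted mean at an unshown node $v$.

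- If $B(v)$ contains exactly one shown node $w$, output $\lambda_{\operatorname{dist}(v,w)}Y_w$.
- If it contains several, output $0$.
- If it contains none, round $\sum_{u\in B(v)}\bar s_u$ to the nearest element of $\{0\}\cup\{\pm\tau_r:d<r\le td\}$, and output $0$ or $\pm\lambda_r$ accordingly.

This rule is a function of the histogram of marked egonets. With deterministic feedback, use $x_u^{t-1}$ in place of $\bar s_u$.

For a sufficiently small constant $c_0>0$, the rule outputs $z_v^t$ unless one of three events occurs. We bound their probabilities on average over $v$.

1. At least two nodes within $td$ hops are shown. This has probability $O(\alpha^2)$.
2. Some $u\in B(v)$ has $|x_u^{t-1}-z_u^{t-1}|>c_0$. This has probability $o(\alpha)$, by the induction hypothesis and Markov's inequality.
3. Some $u\in B(v)$ has $|\bar s_u-x_u^{t-1}|>c_0$. By Hoeffding's inequality this has probability at most $2Ne^{-Kc_0^2/2}$, which is $o(\alpha)$ for $c'=4/c_0^2$. With deterministic feedback it does not occur.

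On unshown nodes, both the rule and $z_v^t$ take values in $[-\lambda_1,\lambda_1]$, so their losses are bounded. The rule, and hence the optimal model, has loss at most $R^*+o(\alpha)$, where
$$R^*=\Pr(I_0)\log2+\sum_{w:\ 1\le\operatorname{dist}(v,w)\le td}\Pr(I_w)\operatorname{Ent}(\lambda_{\operatorname{dist}(v,w)}).$$

Conversely, any prediction $m$ has expected loss at least $\log2+\frac12\mathbb E[m^2\mid I_0]$ given $I_0$. Together with (11), this gives
$$R_t\ge R^*+\tfrac12\mathbb E_v\big[\mathbf 1\{v\notin L\}(m_v^t-z_v^t)^2\big]-o(\alpha).$$
So unshown nodes contribute $o(\alpha)$ to (17). Shown nodes contribute $O(\alpha^2)$. This proves (17).

Finally, $\Pr(I_w)\sim\alpha$, and the conditional squared error is the same for all pairs at a given distance. Thus (17) at $t=T$ implies that, given $I_w$, we have $m_v^T-\lambda_rY_w\to0$ in probability for every $1\le r\le Td$. Since $\lambda_r>0$, the prediction equals $Y_w$ with probability tending to one. ∎
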